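# A sharp bound on the variance cost of correcting for informative presence and observation in the gamma frailty model for electronic health records

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint models can remove the bias that informative presence (IP) and informative observation (IO) cause in exposure–biomarker associations estimated from electronic health records (EHR). The EHRJoint method of Du, Shi and Mukherjee does so, but its reported variance can exceed that of a linear mixed-effects model (LME) fifty-fold. We determine how much variance inflation is unavoidable in their gamma frailty model, assuming a common follow-up period, a smooth time trend and the usual mixed-model covariance. Let $r$ be the within-patient rank of the random-effects design, and suppose every patient expects at least $r$ visits. We construct an estimator that is valid under IP and IO. When the random effects are unrelated to the frailty, so that the LME is also valid, its asymptotic variance is at most $r+1$ times that of the LME. The factor is two for random intercepts and random slopes on baseline covariates, however rarely the biomarker is measured. We find the exact worst-case factor for each frailty variance and each such visit rate, and show that no regular estimator improves on it. When the random effects do depend on the frailty, the upper bound grows by an explicit factor that tends to one as the visit rate increases. In contrast, the variance ratio is unbounded for EHRJoint and for every regular estimator that discards visits without a measurement.

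## 1 Introduction

Lab values in EHR-linked biobanks are recorded only if a patient comes to the clinic and a test is ordered. Both events can be related to the biomarker, phenomena known as *informative presence* (IP) and *informative observation* (IO). A standard LME is then biased, particularly for covariates that carry random effects (McCulloch et al., 2016).

Liang et al. (2009) addressed IP by linking the random effects to a gamma frailty in the visit intensity. Du et al. (2024) added a model for test ordering and proved that the resulting estimator, EHRJoint, is asymptotically normal. They also found that it had a much larger variance than the LME, and described this as a trade-off that comes with modeling all three processes. In their analysis of glucose in the Michigan Genomics Initiative (MGI), the confidence interval for one genetic variant is more than seven times as wide as the LME interval. If such losses were necessary, correction would be of little use in genetic studies, where effects are small.

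This paper has two aims. The first is to find the smallest variance inflation that a valid estimator can guarantee. For within-patient rank $r$, frailty variance $\sigma_\eta^2$ and expected visit counts of at least $\lambda\ge r$, the worst-case inflation at distributions where the LME is correct is exactly

$$
\kappa_r(\lambda)=1+\frac{r^2\,(1+\lambda\sigma_\eta^2)}{\lambda\,(1+r\sigma_\eta^2)}\ \le\ r+1. \tag{1}
$$

The worst case is taken over all covariate designs, variance components and ordering probabilities. The second aim is to show where larger losses come from. They can arise from discarding visits without a test, and from the form of the EHRJoint estimating equation. To our knowledge, neither an efficiency bound nor a uniform comparison with the LME was previously available for this model.

Section 2 gives the model, the estimator and its guarantees. Section 3 constructs least favorable designs. Section 4 relates the results to the MGI analysis, and Section 5 gives recommendations. All proofs are in the Supplementary Sections.

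## 2 Methods

### 2.1 Framework

We observe $n$ independent and identically distributed patients over a common period $[0,\tau]$, as in the simulations and data analysis of Du et al. (2024). The covariates $\mathcal X_i$ include a baseline vector $W_i$ with an intercept, and paths $X_i(\cdot)$ and $Z_i(\cdot)$. The frailty $\eta_i$ and the random effects $b_i$ are unobserved.

The **visiting process**, given $(\mathcal X_i,\eta_i,b_i)$, is Poisson with intensity

$$\eta_i\lambda_i f_0(t),\qquad \lambda_i=\exp(\gamma^\top W_i),$$

where $f_0$ is an unspecified probability density. Let $N_i$ be the total number of visits.

The **observation process** marks a visit at time $t$ as measured with probability $\omega_i(t)$, independently across visits. Here $\omega_i(t)$ is any function of $t$ and $\mathcal X_i$, which includes the logistic model of EHRJoint. Let $M_i$ be the number of measurements. Let $\mathcal D_i$ collect the covariates, visit times and marks.

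The **longitudinal process** is

$$Y_i(t)=\beta_0(t)+\beta^\top X_i(t)+b_i^\top Z_i(t)+\epsilon_i(t),$$

with $\beta_0$ unspecified. We write $Y_i,X_i,Z_i$ for the values stacked over measured visits. A function of time is stacked in the same way.

### 2.2 Existing approaches

**Standard LME.** This method uses generalized least squares and treats $b_i$ as independent of $\mathcal D_i$ (Laird and Ware, 1982). It is our benchmark. In the spirit of Anscombe (1960), we measure the cost of a protective method by the variance it adds when protection was not needed.

**JMVL-Liang and EHRJoint.** Both methods add the posterior mean of $\eta_i-1$, multiplied by $Z_i(t)$, to the regression. They then solve a centered estimating equation that weights all measurements equally. Zhou et al. (2013) removed the distributional and censoring assumptions of Liang et al. (2009). Yang et al. (2026) let a Gaussian latent variable enter all three processes. These papers establish asymptotic normality of particular estimators.

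**Conditional mixed models.** Adding a summary of the missingness pattern to a mixed model goes back to Wu and Bailey (1989) and Follmann and Wu (1995). Our estimator combines this idea with the covariate of Liang et al. (2009) and the spline method of Huang et al. (2007). The contribution here is the uniform variance bound and its sharpness.

### 2.3 Our proposal

#### 2.3.1 Model specification and assumptions

**Assumption 1.** The pair $(\eta_i,b_i)$ is independent of $\mathcal X_i$. The frailty is gamma with mean 1 and variance $\sigma_\eta^2=1/a>0$. Moreover, $E(b_i\mid\eta_i)=\theta(\eta_i-1)$ and $E(|b_i|^4\mid\eta_i)\le C(1+\eta_i^4)$.

**Assumption 2.** Given $(\mathcal D_i,\eta_i,b_i)$, the errors have mean zero and uniformly bounded fourth moments.

**Assumption 3.** The covariates and $f_0$ are bounded, $f_0$ and $\omega_i$ are bounded away from zero, and $\beta_0\in C^2[0,\tau]$. The matrices $E(W_iW_i^\top)$, $\int\operatorname{Var}\{X_i(t)\}dt$ and $\int E\{Z_i(t)Z_i(t)^\top\}dt$ are positive definite.

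**Assumption 4.** $\operatorname{Var}(b_i\mid\eta_i)=\Sigma_0\succ0$. Given $(\mathcal D_i,\eta_i,b_i)$, the errors are uncorrelated with variance $\sigma^2>0$.

Assumption 1 contains the gamma frailty and linear link of EHRJoint. The constants in Assumption 3 do not enter our variance bounds. Assumption 4 is needed to compare variances, but not for asymptotic normality.

Let $r\ge1$ be an integer that bounds, for every patient, the dimension of the function space $\mathcal Z_i=\{t\mapsto v^\top Z_i(t)\}$. If $Z_i$ is constant in time, then $r=1$ regardless of the number of random effects. This covers the simulations of Du et al. (2024). Adding a random slope on time gives $r=2$.

To define the benchmark, put

$$\Omega_i=Z_i\operatorname{Var}(b_i)Z_i^\top+\sigma^2I,\qquad Q_i(f)=f^\top\Omega_i^{-1}f,$$

$$d^\top\mathbf V_{\rm LME}^{-1}\,d=\inf_{g\in L^2[0,\tau]}E\,Q_i(X_id+g). \tag{2}$$

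Thus $\mathbf V_{\rm LME}$ is the asymptotic covariance that the LME with an unspecified time trend would have if $b_i$ were independent of $\eta_i$.

#### 2.3.2 Parameter estimation and inference

Given $\mathcal D_i$, the frailty is gamma with shape $a+N_i$ and rate $a+\lambda_i$. Therefore

$$E(Y_i\mid\mathcal D_i)=\beta_0+X_i\beta+B_iZ_i\theta,\qquad B_i=\frac{N_i-\lambda_i}{a+\lambda_i}. \tag{3}$$

Under Assumption 4, the conditional covariance is

$$\Psi_i=Z_i\Big\{\Sigma_0+\frac{a+N_i}{(a+\lambda_i)^2}\,\theta\theta^\top\Big\}Z_i^\top+\sigma^2I. \tag{4}$$

The count $N_i$ includes visits without a measurement. Write $\nu=(\gamma,a)$, and let $\mathcal J$ be the per-patient information for $\nu$ in the negative binomial regression of $N_i$ on $W_i$.

**Algorithm 1.**

1. Set aside $\lceil\sqrt n\rceil$ patients. Use them to obtain least squares pilot estimates $\tilde\theta,\tilde\Sigma_0,\tilde\sigma^2$, as described in Section S1.
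2. On the remaining patients, compute the negative binomial maximum likelihood estimate $\hat\nu$. Evaluate $\hat{\mathcal J}$, $\hat B_i$ and $\dot B_i=\partial B_i/\partial\nu$ at $\hat\nu$. Obtain $\tilde\Psi_i$ by substitution in (4).
3. Let $g$ range over linear splines with $k_n\asymp n^{1/3}$ equally spaced knots. Obtain $\hat\beta$ by minimizing, over $(\beta,\theta,\nu,g)$,

$$\sum_i\big\|Y_i-g-X_i\beta-\hat B_iZ_i\theta-Z_i\tilde\theta\,\dot B_i^\top(\nu-\hat\nu)\big\|^2_{\tilde\Psi_i^{-1}}+n(\nu-\hat\nu)^\top\hat{\mathcal J}(\nu-\hat\nu).$$

Here $\|f\|_A^2=f^\top Af$. Step 3 is a single weighted least squares fit.

Let $U_i$ be the derivative of (3) with respect to $\vartheta=(\beta,\theta,\nu)$. Define the matrix $\mathcal I$ by

$$h^\top\mathcal I h=\inf_{g\in L^2}E\|U_ih+g\|^2_{\Psi_i^{-1}}+h_\nu^\top\mathcal Jh_\nu, \tag{5}$$

and let $\mathbf V_{\rm J}$ be the $\beta$ block of $\mathcal I^{-1}$. We call an estimator *regular* if the limit law of its $\sqrt n$-scaled error is unchanged by $n^{-1/2}$ perturbations of $(\beta,\theta,\beta_0)$.

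**Theorem 1.** *Suppose Assumptions 1–3 hold.*

*(a) $\sqrt n(\hat\beta-\beta)$ converges to a centered normal law. Under Assumption 4, its covariance is $\mathbf V_{\rm J}$.*

*(b) Suppose Assumption 4 holds, $b_i\sim\mathcal N(0,\Sigma_0)$ is independent of $\eta_i$, and the errors are independent $\mathcal N(0,\sigma^2)$. Then the limit law of every regular estimator of $\beta$ is $\mathcal N(0,\mathbf V_{\rm J})$ convolved with another distribution. This remains true if the visiting model, the observation model and the variance components are known.*

Our main result compares $\mathbf V_{\rm J}$ with the benchmark.

**Theorem 2.** *Suppose Assumptions 1–4 hold and $\lambda_i\ge\lambda\ge r$ almost surely.*

*(a) If $\theta=0$, then*

$$\mathbf V_{\rm J}\preceq\kappa_r(\lambda)\,\mathbf V_{\rm LME}\preceq(r+1)\,\mathbf V_{\rm LME}.$$

*(b) For every $\theta$,*

$$\mathbf V_{\rm J}\preceq\kappa_r(\lambda)\{1+\varepsilon(\lambda)\}\,\mathbf V_{\rm LME},\qquad \varepsilon(\lambda)=\frac{r+\sqrt{a+\lambda+4r+6}}{a+\lambda}.$$

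To see where (1) comes from, note that the LME gives more weight to patients with more visits. The correction extrapolates from the weighted mean of $N_i$ back to its population mean. This multiplies the variance by one plus the squared distance between the two means, measured in weighted standard deviations. Weights proportional to $N_i(N_i-1)\cdots(N_i-r+1)$ give exactly (1). The theorem says that the matrix-valued weights of a mixed model can never be worse. The proofs are in Sections S1–S3.

## 3 Least favorable designs

### 3.1 Data generation

Let the exposure be $A_i\sim\text{Bernoulli}(1/2)$. Take $f_0$ uniform, $\lambda_i=\lambda$, $\omega_i(t)=\omega\in(0,1)$, $\beta_0(t)=\mu$ and $\beta=0$. Split $[0,\tau]$ into $r$ equal intervals, with indicator vector $\chi(t)\in\mathbb R^r$. Set

$$X_i(t)=A_i\chi(t),\qquad Z_i(t)=\big((1-A_i)\chi(t),\,A_i\chi(t)\big).$$

The random effects and errors are Gaussian as in Theorem 1(b), with $\Sigma_0=\operatorname{diag}(\Sigma_1,\Sigma_1)$ for an $r\times r$ matrix $\Sigma_1\succ0$. Assumptions 1–4 hold, and $\theta=0$.

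### 3.2 Results

**Setting A: Lower bounds for all regular estimators**

**Theorem 3.** *Fix $\lambda>0$ and $\sigma_\eta^2>0$ in the design above.*

*(a) For every $r\ge1$ and $c<\kappa_r(\lambda)$, there are $\omega,\Sigma_1,\sigma^2$ and a contrast $w$ such that every regular estimator of $w^\top\beta$ has asymptotic variance greater than $c\,w^\top\mathbf V_{\rm LME}w$.*

*(b) Let $r=1$ and fix $\omega$. For every $c<\kappa_1(\lambda\omega)$, there are $\Sigma_1,\sigma^2$ such that every regular estimator that ignores unmeasured visits has asymptotic variance greater than $c\,\mathbf V_{\rm LME}$.*

Part (a) and Theorem 2(a) show that $\kappa_r(\lambda)$ is the exact worst-case cost when $\lambda\ge r$. The constant $r+1$ cannot be lowered, because $\kappa_r(r)=r+1$, and $\kappa_r(\lambda)\to r+1$ as $\sigma_\eta^2\to\infty$ for every $\lambda$. The visit threshold cannot be lowered either, because $\kappa_r(\lambda)>r+1$ whenever $\lambda<r$.

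In part (b), $\kappa_1(\lambda\omega)\to\infty$ as $\omega\to0$. Unmeasured visits are therefore necessary for a bounded cost.

**Setting B: The variance of EHRJoint**

Take $r=1$ and $\Sigma_1=\sigma_b^2$. Fit EHRJoint with $A_i$ as the covariate in both its visiting model and its logistic observation model.

**Theorem 4.** *Let $\kappa=\kappa_1(\lambda)$ and $\psi(N)=2-(N-1)/\{\lambda(1+\sigma_\eta^2)\}$. In this design, the EHRJoint estimator of $\beta$ has asymptotic variance*

$$\mathbf V_{\rm EHR}=\frac{4\kappa\sigma^2}{\lambda\omega}+\frac{4\sigma_b^2\,E\{M^2\psi(N)^2\}}{(\lambda\omega)^2}+\frac{4(\kappa-1)(1-\omega)}{\lambda\omega}\,\mu^2. \tag{6}$$

*The ratio $\mathbf V_{\rm EHR}/\mathbf V_{\rm LME}$ tends to infinity as $|\mu|\to\infty$. For fixed $\mu$, it tends to $1+2\sigma_\eta^4/(1+\sigma_\eta^2)$ as $\lambda\to\infty$.*

There are two separate losses. The last term of (6) shows that adding a constant to the biomarker changes the precision of EHRJoint. Centering the outcome, as in Lin and Ying (2001), addresses this term. The second loss comes from weighting all measurements equally, and is unbounded in $\sigma_\eta^2$ even when $\mu=0$. For Algorithm 1, the ratio is at most two in all these designs with $\lambda\ge1$.

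## 4 Implications for the Michigan Genomics Initiative analysis

The cohort of Du et al. (2024) averages 11.5 visits and 2.5 glucose measurements per patient. Table 1 evaluates Theorem 2 at this visit rate and at a lower one, since the theorem uses the smallest covariate-specific rate.

**Table 1.** Bounds on the variance ratio for $r=1$. Each cell gives the sharp bound at $\theta=0$, followed in parentheses by the bound for arbitrary $\theta$.

| Expected visits | $\sigma_\eta^2=0.25$ | $\sigma_\eta^2=1$ | $\sigma_\eta^2=4$ |
|---|---|---|---|
| $\lambda=3$ | 1.47 (2.54) | 1.67 (3.64) | 1.87 (4.53) |
| $\lambda=11.5$ | 1.27 (1.77) | 1.54 (2.25) | 1.82 (2.69) |

The published confidence intervals imply an EHRJoint-to-LME variance ratio of about 55 for rs780094, where the outcome is log glucose. They imply a ratio of about 3 for educational disadvantage, where glucose is untransformed. This pattern is consistent with (6), because log glucose in mg/dL has a very large mean relative to its spread. We have not analyzed the MGI records, so this explanation remains to be checked.

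## 5 Conclusion and Recommendations

**What correction has to cost.** Under Assumptions 1–4, suppose the random-effects design is constant in time and every patient expects at least one visit. If the LME is in fact valid, protection against IP and IO costs at most half of the effective sample size. No regular estimator can promise a smaller loss over all such designs.

**How to attain this cost.** The frailty should be predicted from all visits, including those without a test. The outcome regression should use mixed-model weights and estimate the time trend. No model for test ordering has to be fitted.

**Limitations and extensions.** The results are asymptotic. They rely on the gamma frailty, the linear link, and test ordering that depends only on measured covariates and time. The constant is proved sharp at $\theta=0$. For $\theta\neq0$ we prove only an upper bound and do not claim that Algorithm 1 is efficient. For $\lambda<r$ we prove only a lower bound. The cost of correction when ordering also depends on a latent variable, as in Yang et al. (2026), is not covered.

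## Supplementary Material

### S1 Proof of Theorem 1

Below, $c$ and $C$ are positive constants that may change from line to line.

The pilot must satisfy two conditions, which we verify after the main argument. First, $\tilde\theta-\theta=O_p(n^{-c})$. Second, $(\tilde\Sigma_0,\tilde\sigma^2)$ converges at such a rate to a limit with a positive semidefinite first component and a positive second component, and this limit is the true value under Assumption 4. Values that give the same matrices (4) almost surely are treated as equal.

In this section, $\Psi_i$ and $\mathcal I$ are evaluated at that limit. Since the pilot fraction vanishes, we also write $n$ for the size of the main sample.

**Projections.** We have $cI\preceq\Psi_i\preceq C(1+N_i)^2I$, and $N_i$ has exponential tails. By Assumption 3, for $g\in L^2$ and every $k$,

$$E\|g\|^2_{\Psi_i^{-1}}\asymp\int g^2,\qquad E\{(1+N_i)^k|g|^2\}\le C_k\int g^2. \tag{7}$$

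The columns of $U_i$ therefore have projections onto $L^2$ in the first norm in (7). Let $H_i$ be the matrix of residuals, so that

$$\mathcal I=E(H_i^\top\Psi_i^{-1}H_i)+\operatorname{diag}(0,\mathcal J).$$

This matrix is nonsingular. A null vector must have $h_\nu=0$, and then $X_ih_\beta+B_iZ_ih_\theta+g=0$ almost surely for some $g$. Comparing $N_i=1$ with $N_i=2$ gives $Z_i(t)^\top h_\theta=0$ and $X_i(t)^\top h_\beta=-g(t)$ almost everywhere. Assumption 3 then gives $h=0$. The same argument shows that the form in (2) is positive definite.

Let $H_{n,i}$ be the residual from projecting onto the spline space instead. Splines approximate every $L^2$ function, so (7) gives $E\{(1+N_i)^k|H_{n,i}-H_i|^2\}\to0$.

Choose an $L^2$-orthonormal spline basis $\phi$. It satisfies $\sup_t|\phi(t)|^2\le Ck_n$. Its empirical weighted Gram matrix differs from its mean by $O_p(k_n/\sqrt n)$ in Frobenius norm. Its eigenvalues are thus bounded away from zero with probability tending to one. The empirical inner products of $\phi$ with $H_{n,i}$ have mean zero and total squared size $O_p(k_n/n)$. Hence the empirical projection of $H_{n,i}$ onto the splines has squared norm $O_p(k_n/n)$.

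Let $\hat H_i$ be the empirical residual, after projection onto the splines, of the design matrix for $\vartheta$ in Step 3. Since $\max_iN_i=O_p(\log n)$, substituting the estimates changes $U_i$ and $\Psi_i$ by $O_p(n^{-c})$ uniformly in $i$. It follows that $n^{-1}\sum_i|\hat H_i-H_{n,i}|^2=O_p(n^{-c})$, and so

$$n^{-1}\sum_i(1+N_i)^3\,\big|\tilde\Psi_i^{-1}\hat H_i-\Psi_i^{-1}H_i\big|^2=o_p(1). \tag{8}$$

**Part (a).** Let $e_i=Y_i-E(Y_i\mid\mathcal D_i)$, so that $E(|e_i|^2\mid\mathcal D_i)\le C(1+N_i)^3$. Condition on the pilot sample and all the $\mathcal D_i$. This fixes $\hat\nu$, $\hat H_i$ and $\tilde\Psi_i$, while the $e_i$ remain independent and centered. By (8) and Chebyshev's inequality,

$$n^{-1/2}\sum_i\hat H_i^\top\tilde\Psi_i^{-1}e_i=n^{-1/2}\sum_iH_i^\top\Psi_i^{-1}e_i+o_p(1).$$

Evaluate the residual in Step 3 at the true $\vartheta$ and the spline interpolant of $\beta_0$. It equals $e_i$ plus a remainder of empirical norm

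$$O_p(k_n^{-2}+n^{-1}+n^{-1/2-c})=o_p(n^{-1/2}).$$

The negative binomial estimate satisfies $\sqrt n\,\hat{\mathcal J}(\hat\nu-\nu)=n^{-1/2}\sum_i\mathsf S_i+o_p(1)$, where $\mathsf S_i$ is its score (Lawless, 1987). The normal equations therefore give

$$\sqrt n(\hat\vartheta-\vartheta)=\mathcal I^{-1}n^{-1/2}\sum_i\big\{H_i^\top\Psi_i^{-1}e_i+(0,\mathsf S_i^\top)^\top\big\}+o_p(1).$$

The two terms in braces are uncorrelated, because $\mathsf S_i$ is a function of $\mathcal D_i$. Under Assumption 4 their covariances sum to $\mathcal I$. The central limit theorem proves (a).

**The pilot.** With $m$ pilot patients, estimate $\nu$ and regress $Y_i$ on $X_i$, $\hat B_iZ_i$ and $k_m$ splines by ordinary least squares. The Gram matrix bounds above, with identity weights, give coefficient error $O_p\{(k_m/m)^{1/2}\}$. This supplies $\tilde\theta$.

Next, fit (4) to the outer products of the residuals by least squares. Let $(\Sigma_0,\sigma^2)$ range over a compact convex set on which $\Sigma_0\succeq0$ and $\sigma^2>0$, taken to contain the true value under Assumption 4. By the fourth moment bounds, the coefficients of this quadratic criterion converge at a polynomial rate. The limiting criterion is strongly convex modulo directions that leave (4) unchanged. Its minimizer therefore converges at a polynomial rate, and the limit is the true value under Assumption 4.

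**Part (b).** We use two standard facts (van der Vaart, 1998, Lemma 25.34 and Theorem 25.20):

- Differentiability in quadratic mean is preserved when part of the data is hidden. The new score is the conditional expectation of the old score.
- In such a model, the limit law of a regular estimator has a normal convolution factor whose covariance is the inverse efficient information.

Consider the submodel $b_i\mid\eta_i\sim\mathcal N\{\theta(\eta_i-1),\Sigma_0\}$. Let $\beta$ and $\theta$ vary, let $\beta_0$ vary by a polynomial $g$ of fixed degree, and hold everything else fixed. If $\eta_i$ is observed, this is a Gaussian linear model with finite information. Its score at $\theta=0$ is

$$\{X_ih_\beta+(\eta_i-1)Z_ih_\theta+g\}^\top\Omega_i^{-1}e_i.$$

At $\theta=0$, the frailty is independent of $Y_i$ given $\mathcal D_i$. Hiding it therefore replaces $\eta_i-1$ by $B_i$, and the information is $E\,Q_i(X_ih_\beta+B_iZ_ih_\theta+g)$. Also, at $\theta=0$ we have $\Psi_i=\Omega_i$, and the $\nu$ columns of $U_i$ vanish. As the polynomial degree grows, the efficient information for $\beta$ thus decreases to $\mathbf V_{\rm J}^{-1}$. This proves (b), and the same argument applies to any contrast of $\beta$. ∎

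### S2 An information inequality for one patient

Fix one patient's covariates, drop the index $i$, and rescale so that $\sigma=1$. Put

$$D=N-\lambda,\qquad u=\lambda/a,\qquad\rho=u/(1+u).$$

Let $\mathrm{NB}(\alpha,v)$ be the law with probabilities proportional to $\Gamma(\alpha+k)\{v/(1+v)\}^k/k!$. It has mean $\alpha v$ and second factorial moment $\alpha(\alpha+1)v^2$. Then $N\sim\mathrm{NB}(a,u)$.

In this section, represent a function of time by a vector with one entry per visit, equal to zero at unmeasured visits. List the visits in random order, so that they are independent and identically distributed given $N$. Since $\operatorname{Var}(b)\succ0$ and $\dim\mathcal Z\le r$, we can write

$$Q(f)=f^\top Gf,\qquad G=(I+FF^\top)^{-1},$$

where the $r$ columns of $F$ represent fixed functions that span $\mathcal Z$. Let $Q(f,f')$ be the associated bilinear form. All expectations below are finite because $E\{Q(f)\mid N\}\le C_fN$ for $f\in L^2$.

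The matrix determinant lemma gives $1+Q(f)=\det(I+FF^\top+ff^\top)/\det(I+FF^\top)$. By the Cauchy–Binet formula, $\det(I+AA^\top)$ is the sum of the squares of all square minors of $A$, including the empty one. Hence

$$f^\top Gf=\frac{\sum_{S,J}\det(F_{S,J},\,f_S)^2}{\det(I_r+F^\top F)}, \tag{9}$$

where $J\subseteq\{1,\dots,r\}$ and $S$ is a set of $|J|+1$ visits. The minors with $|S|=r+1$ vanish whenever $f$ lies in the column space of $F$. Determinant expansions and leave-one-out identities of this kind are familiar from volume sampling (Dereziński and Warmuth, 2018).

**Lemma S1 (mixture representation).** *There are a probability measure $\pi$, positive semidefinite forms $q_{j,\xi}$, and laws for $N$ with expectations $E_{j,\xi}$, such that*

$$E\{h(N)Q(f,f')\}=\sum_{j=1}^{r+1}\int E_{j,\xi}\{h(N)\}\,q_{j,\xi}(f,f')\,\pi(d\xi)$$

*for every $h$ of polynomial growth. Under $E_{j,\xi}$, $N-j\sim\mathrm{NB}(a+j,v)$ for some $0<v\le u$. Moreover, $q_{r+1,\xi}(\cdot,z)=0$ for $z\in\mathcal Z$.*

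*Proof.* Let $\pi$ be the law of two independent standard normal vectors $\xi=(\xi_1,\xi_2)$ in $\mathbb R^r$. For row $F_l$ of $F$, put

$$s_l=\exp\big[-\{(F_l\xi_1)^2+(F_l\xi_2)^2\}/2\big].$$

The Gaussian integral gives $1/\det(I_r+F^\top F)=\int\prod_ls_l\,d\pi$. Substitute this in (9) and average over the visits given $N=k$. Each visit outside $S$ contributes a factor $s_\xi=E(s_1)\in(0,1]$. Thus

$$E\{Q(f)\mid N=k\}=\sum_{j=1}^{r+1}\int\binom kj s_\xi^{\,k-j}\,\tilde q_{j,\xi}(f)\,\pi(d\xi),$$

where

$$\tilde q_{j,\xi}(f)=E\Big\{s_1\cdots s_j\sum_{|J|=j-1}\det(F_{S,J},f_S)^2\Big\},\qquad S=\{1,\dots,j\}.$$

As a function of $k\ge j$, the quantity $P(N=k)\binom kjs_\xi^{k-j}$ is proportional to $\Gamma(a+k)(\rho s_\xi)^{k-j}/(k-j)!$. This is the stated law, with $v/(1+v)=\rho s_\xi$. Absorb the normalizing constant into $\tilde q_{j,\xi}$ and polarize. ∎

**Lemma S2 (first moment).** *Let $\delta=r(1+u)$. For $f\in L^2$ and $z\in\mathcal Z$,*

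$$[E\{D\,Q(f,z)\}]^2\le\delta\;E\,Q(f)\;E\{D\,Q(z)\}.$$

*Proof.* By block inversion, deleting visit $l$ lowers $Q(f,f')$ by $(Gf)_l(Gf')_l/G_{ll}$. Let $L(f,f')$ be the sum of these terms over $l$.

The recursion $(k+1)P(N=k+1)=\rho(a+k)P(N=k)$ gives

$$E\{D\,h(N)\}=(1+u)\,E[N\{h(N)-h(N-1)\}].$$

Apply this to $h(k)=E\{Q(f,f')\mid N=k\}$. By exchangeability of the visits,

$$E\{D\,Q(f,f')\}=(1+u)\,E\,L(f,f'). \tag{10}$$

Now fix the visits. The vector $p=Gz$ lies in the column space of $F$, since $GF=F(I+F^\top F)^{-1}$. Put $w_l=p_l/G_{ll}$. Each minor in (9) is a linear form $\sum_{l\in S}c_lf_l$. We claim that

$$\Big(\sum_{l\in S}c_lw_l\Big)^2\le r\sum_{l\in S}c_l^2w_l^2.$$

For $|S|\le r$, this is the Cauchy–Schwarz inequality. For $|S|=r+1$, we have $\sum_{l\in S}c_lp_l=0$. Each $c_lw_l$ has the sign of $c_lp_l$, so at most $r$ of these terms are positive and at most $r$ are negative. Applying Cauchy–Schwarz to the group with the larger absolute sum proves the claim.

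Summing over the minors gives $w^\top Gw\le r\sum_lG_{ll}w_l^2=rL(z,z)$. Therefore

$$L(f,z)^2=(f^\top Gw)^2\le r\,Q(f)\,L(z,z).$$

Take square roots and expectations, apply Cauchy–Schwarz, and use (10). ∎

**Lemma S3 (second moment).** *Let $K=N-r$ and $a_r=a+r$. For $f\in L^2$ and $z\in\mathcal Z$,*

$$E\Big\{Q(f)+2K\,Q(f,z)+\frac{a_r}{a_r+1}K(K-1)\,Q(z)\Big\}\ge0.$$

*Proof.* We check each component in Lemma S1. For $j=r+1$, only the nonnegative first term remains. For $j\le r$, put $\alpha=a+j$ and $d=r-j\ge0$. Then

$$E_{j,\xi}K=\alpha v-d,\qquad E_{j,\xi}\{K(K-1)\}=(\alpha v-d)^2+\alpha v^2+d.$$

Cauchy–Schwarz gives $(\alpha v-d)^2\le(\alpha+d)(\alpha v^2+d)$, and $\alpha+d=a_r$. Hence

$$(E_{j,\xi}K)^2\le\frac{a_r}{a_r+1}E_{j,\xi}\{K(K-1)\}.$$

The contribution of the component is therefore at least $q_{j,\xi}\{f+(E_{j,\xi}K)z\}\ge0$. ∎

**Proposition S4.** *If $\lambda\ge r$, then for all $x\in L^2$ and $z\in\mathcal Z$,*

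$$E\,Q(x+Dz)\ge E\,Q(x)/\kappa_r(\lambda).$$

*Proof.* Give the span of $x$ and $z$ the inner product $\langle f,f'\rangle=E\,Q(f,f')$, identifying functions at distance zero. Let $y$ represent the linear functional $f\mapsto E\{D\,Q(f,z)\}$. Then

$$E\,Q(x+Dz)=\|x\|^2+2\langle x,y\rangle+E\{D^2Q(z)\}. \tag{11}$$

The result is immediate if $y=0$. Otherwise, Lemma S2 with $f=y$, followed by Cauchy–Schwarz, gives

$$\langle y,z\rangle\ge\|y\|^2/\delta,\qquad\|z\|\ge\|y\|/\delta. \tag{12}$$

Put $t=\lambda-r\ge0$, so that $K=D+t$ and $E\{K\,Q(f,z)\}=\langle f,y+tz\rangle$. Lemma S3 with $f=-(y+tz)$ gives

$$E\{K(K-1)Q(z)\}\ge(1+1/a_r)\,\|y+tz\|^2.$$

Since $D^2=K(K-1)+K-2tK+t^2$, we obtain

$$
\begin{aligned}
E\{D^2Q(z)\}&\ge\|y\|^2+\frac{\|y+tz\|^2}{a_r}+\langle y+tz,z\rangle\\
&\ge\|y\|^2\Big\{1+\frac{(\delta+t)^2/a_r+(\delta+t)}{\delta^2}\Big\},
\end{aligned}
$$

where the second line uses (12) and $t\ge0$. Now $\delta+t=a_ru$. Writing $\kappa=\kappa_r(\lambda)$, we also have $\delta^2/\{a_ru(1+u)\}=\kappa-1$. The last expression thus equals $\|y\|^2\kappa/(\kappa-1)$. So (11) is at least

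$$\|x\|^2-2\|x\|\|y\|+\frac{\kappa}{\kappa-1}\|y\|^2\ \ge\ \frac{\|x\|^2}{\kappa}.\qquad∎$$

### S3 Proof of Theorem 2

Both $\kappa_r$ and $\varepsilon$ decrease in $\lambda$, and $\kappa_r(\lambda)\le r+1$ is equivalent to $\lambda\ge r$. It therefore suffices to compare information for each patient at that patient's own rate.

Fix $h=(h_\beta,h_\theta,h_\gamma,h_a)$ and $g$ in (5), and condition on the covariates. Put $x=Xh_\beta+g$, $\zeta=Z\theta$ and $c=W^\top h_\gamma$. Since

$$\frac{\partial B}{\partial\log\lambda}=-\rho(1+B),\qquad\frac{\partial B}{\partial a}=-\frac{B}{a+\lambda},$$

there is a function $z\in\mathcal Z$, not depending on the visits, such that

$$Uh+g=x+Dz-\rho c\,\zeta.$$

**Part (a).** Here $\zeta=0$ and $\Psi=\Omega$. Apply Proposition S4 and average over the covariates. Minimizing over $g$ and the nuisance components of $h$ gives $\mathbf V_{\rm J}^{-1}\succeq\mathbf V_{\rm LME}^{-1}/\kappa_r(\lambda)$.

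**Part (b).** The negative binomial score for $\log\lambda$ is $aB$, with variance $a\rho$. It is uncorrelated with the score for $a$, because $E(N)$ does not depend on $a$. The patient's contribution to $h_\nu^\top\mathcal Jh_\nu$ is therefore at least $a\rho c^2$.

Write $f=x+Dz$. Minimizing over $c$ with the Woodbury identity gives

$$\|f-\rho c\,\zeta\|^2_{\Psi^{-1}}+a\rho c^2\ \ge\ f^\top\{\Psi+(\rho/a)\zeta\zeta^\top\}^{-1}f.$$

Since $\operatorname{Var}(b)=\Sigma_0+\theta\theta^\top/a$, we have $\zeta\zeta^\top\preceq a\Omega$. With $D_+=\max(D,0)$,

$$\Psi+\frac\rho a\zeta\zeta^\top=\Omega+\frac{D}{(a+\lambda)^2}\zeta\zeta^\top\preceq(1+\Delta)\,\Omega,\qquad\Delta=\frac{aD_+}{(a+\lambda)^2}.$$

By Cauchy–Schwarz, the patient's contribution to (5) is at least

$$E\frac{Q(f)}{1+\Delta}\ge\frac{\{E\,Q(f)\}^2}{E\{(1+\Delta)Q(f)\}}.$$

The proof then finishes as in part (a), provided $E\{\Delta Q(f)\}\le\varepsilon(\lambda)E\,Q(f)$. Because $4a\rho\le a+\lambda$, it suffices to prove

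$$E\{D_+Q(f)\}\le(1+u)\big(r+\sqrt{4a\rho+4r+6}\big)\,E\,Q(f). \tag{13}$$

We check (13) for each component in Lemma S1. Let $T=N-E_{j,\xi}N$, with second and fourth moments $m_2$ and $m_4$. The negative binomial moments give

$$D_+\le j(1+u)+|T|,\qquad m_2=(a+j)v(1+v),\qquad \frac{m_4}{m_2}=3m_2+1+6v(1+v).$$

Suppose $j\le r$. Then $q_{j,\xi}(x+Dz)$ is a sum of squares of affine functions $\ell(N)$. Each satisfies $\ell^2\le(1+T^2/m_2)E_{j,\xi}\ell^2$. By Cauchy–Schwarz,

$$E_{j,\xi}(|T|\ell^2)\le(m_2+m_4/m_2)^{1/2}E_{j,\xi}\ell^2\le(1+u)\sqrt{4a\rho+4r+6}\;E_{j,\xi}\ell^2,$$

which gives (13) for this component.

Suppose $j=r+1$. Then $q_{j,\xi}(x+Dz)$ does not depend on $N$, and

$$E_{j,\xi}D_+\le(1+u)\big(r+1+\sqrt{a\rho+r+1}\big).$$

The inequality $1+\sqrt s\le\sqrt{4s+2}$, with $s=a\rho+r+1$, gives (13) again. ∎

### S4 Proof of Theorem 3

Take $\sigma^2=1$ and $\Sigma_1^{-1}=m^{-1}I+m\mathbf 1\mathbf 1^\top$. Let $d=2\cdot\mathbf 1$, so that $X_i(t)^\top d=2A_i$. The form $Q$ has the same distribution in both exposure groups. By the parallelogram law, the infimum in (2) is attained at $g=-1$, and

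$$d^\top\mathbf V_{\rm LME}^{-1}d=E\,Q(1).$$

In (5), take $g=-1$ and $h_\nu=0$. Choose $h_\theta$ so that $B\,Z(t)^\top h_\theta=(2A-1)sD$, where $s$ is any real number. This gives

$$\frac{d^\top\mathbf V_{\rm J}^{-1}d}{d^\top\mathbf V_{\rm LME}^{-1}d}\le\frac{E\{(1+sD)^2Q(1)\}}{E\,Q(1)}. \tag{14}$$

Let $M^{(l)}$ count the measurements in interval $l$. Then

$$Q(1)=\min_{b\in\mathbb R^r}\Big\{\sum_lM^{(l)}(1-b_l)^2+|b|^2/m+m\Big(\sum_lb_l\Big)^2\Big\}\le N.$$

As $m\to\infty$, this tends to $Q_\infty=r^2/\sum_l(1/M^{(l)})$, interpreted as zero if any interval has no measurement.

We have $Q_\infty=r$ when each interval has exactly one measurement, and $Q_\infty\le r^2\prod_lM^{(l)}$ always. Write $N^{\underline r}=N(N-1)\cdots(N-r+1)$. Since $E(\prod_lM^{(l)}\mid N)=(\omega/r)^rN^{\underline r}$,

$$\omega^{-r}E(Q_\infty\mid N)\longrightarrow r^{1-r}N^{\underline r}\qquad(\omega\to0),$$

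and the left side is bounded by $r^{2-r}N^{\underline r}$.

Let $m\to\infty$ and then $\omega\to0$. By dominated convergence, the right side of (14) tends to the mean of $(1+sD)^2$ under the law of $N$ reweighted by $N^{\underline r}$. Under that law, $N-r\sim\mathrm{NB}(a+r,u)$. Thus $D$ has mean $\delta=r(1+u)$ and variance $m_2=(a+r)u(1+u)$. The minimum over $s$ is

$$\frac{m_2}{m_2+\delta^2}=\frac1{\kappa_r(\lambda)}.$$

For each $c<\kappa_r(\lambda)$, the inequality $\mathbf V_{\rm J}\preceq c\mathbf V_{\rm LME}$ therefore fails at some finite $m$ and positive $\omega$. Theorem 1(b) proves (a).

For (b), the measured visits alone follow the same model with expected count $\lambda\omega$ and observation probability one. The benchmark (2) is unchanged. When $r=1$ we have $Q_\infty=M$, which is now the total visit count. The limit $m\to\infty$ in (14) already gives $1/\kappa_1(\lambda\omega)$. Apply Theorem 1(b) to the reduced data. ∎

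### S5 Proof of Theorem 4

In this design, the fitted rate $\hat\lambda_i$ is the mean of $N$ in patient $i$'s exposure group. The fitted probability $\hat\omega_i$ is $\sum M/\sum N$ in that group. The frailty variance estimate, truncated below at zero, is positive with probability tending to one. It only rescales the two components of $\theta$, so it does not affect the estimate of $\beta$.

We may therefore use the regressors

$$\Gamma_i=\big(A_i,\ (1-A_i)(N_i-\hat\lambda_i),\ A_i(N_i-\hat\lambda_i)\big)^\top.$$

Let $\mathcal E_i$ be the sum of $Y_i(t)-\mu$ over measured visits. Let $\bar\Gamma$ be the mean of the $\Gamma_i$ with weights $\hat\omega_iN_i$. The EHRJoint equation for the coefficient vector $\varphi$, whose first entry is $\beta$ and whose true value is zero, is

$$\sum_i(\Gamma_i-\bar\Gamma)(\mu M_i+\mathcal E_i-M_i\Gamma_i^\top\varphi)=0.$$

Within each group, $\sum_i(M_i-\hat\omega_iN_i)=0$. Let $\bar\Gamma_A$ be the $N$-weighted mean in group $A$. Then

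$$\sum_i(\Gamma_i-\bar\Gamma)M_i=\sum_i\Gamma_i(M_i-\hat\omega_iN_i)=\sum_i(\Gamma_i-\bar\Gamma_{A_i})(M_i-\omega N_i).$$

Both $\mathcal E_i$ and $M_i-\omega N_i$ have mean zero given $(A_i,N_i)$. Replacing the fitted rates and weighted means by their limits therefore changes the corresponding sums by $o_p(\sqrt n)$.

The slope matrix, divided by $n$, converges to $E\{M(\Gamma-\bar\Gamma)(\Gamma-\bar\Gamma)^\top\}$, with all quantities now at their limits. The first row of its inverse maps $\Gamma-\bar\Gamma$ to $2(2A-1)\psi(N)/(\lambda\omega)$. Indeed, this function is affine in $\Gamma$, and

$$E(M\psi)=\lambda\omega,\qquad E(M\psi D)=0.$$

The same row maps $\Gamma-\bar\Gamma_A$ to $2(2A-1)\{\psi(N)-1\}/(\lambda\omega)$. The influence function for $\beta$ is thus

$$\frac{2(2A-1)}{\lambda\omega}\Big[\psi(N)\,\mathcal E+\mu\{\psi(N)-1\}(M-\omega N)\Big].$$

Its two terms are uncorrelated, and

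$$E(\mathcal E^2\mid\mathcal D)=M\sigma^2+M^2\sigma_b^2,\qquad\operatorname{Var}(M\mid N)=N\omega(1-\omega).$$

Under the $N$-weighted law, $N-1\sim\mathrm{NB}(a+1,u)$, so $\psi$ has mean 1 and variance $\kappa-1$. This proves (6).

By Section S4, $\mathbf V_{\rm LME}=4/E\{M/(\sigma^2+M\sigma_b^2)\}$. This does not depend on $\mu$, and it tends to $4\sigma_b^2$ as $\lambda\to\infty$. In that limit, the first and third terms of (6) vanish. Both $N/\lambda$ and $M/(\lambda\omega)$ converge to $\eta$ in every $L^p$, so

$$\frac{E\{M^2\psi(N)^2\}}{(\lambda\omega)^2}\to E\Big\{\eta^2\Big(2-\frac{a\eta}{a+1}\Big)^2\Big\}=1+\frac{2}{a(a+1)}=1+\frac{2\sigma_\eta^4}{1+\sigma_\eta^2}.\qquad∎$$
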